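# A SHORT PROOF OF STONE'S THEOREM ON OPTIMAL GLOBAL RATES OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function of $d$ variables has Hölder smoothness $p$, and a linear combination of its derivatives, of order $m<p$, is to be estimated on a compact set with nonempty interior. Put $r=(p-m)/(2p+d)$. For a regular likelihood, errors with a bounded exponential moment and a design that is nowhere sparse, Stone (1982) proved that the optimal rate in $L^q$ is $n^{-r}$ for $0<q<\infty$ and $(n^{-1}\log n)^r$ for $q=\infty$. A short, self-contained proof is given here, with the same hypotheses and the same limiting probabilities, zero and one. The lower bounds come from one product identity. The upper bounds come from piecewise polynomials that match finitely many sample means in each cell.

*AMS subject classifications.* Primary 62G20; secondary 62G08.

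*Key words and phrases.* Nonparametric regression, minimax rate, method of averages, Assouad's lemma.

## 1. Discussion

Suppose that responses $Y_1,\dots,Y_n$ are observed at points $X_1,\dots,X_n$ of $\mathbb R^d$, and that $Y_i$ has conditional mean $\theta(X_i)$, where $\theta$ is smooth but otherwise unknown. Stone (1982) determined how accurately $\theta$ and its derivatives can be recovered in each $L^q$ norm. His theorem extended univariate results of Halász (1978) and Ibragimov and Has'minskii (1980). This paper gives a simpler proof of the whole theorem.

The lower bounds are now usually derived from Assouad's lemma or from an inequality of Fano type. The second route uses a Varshamov–Gilbert packing for finite $q$ and a different family of alternatives for $q=\infty$; see Tsybakov (2009, Chapter 2), and Ma, Verchand and Samworth (2024) for versions concerning quantiles of the loss. In their standard forms these methods bound an expected loss, or show that the loss exceeds a fixed multiple of the rate with probability bounded away from zero. Stone's theorem requires this probability to tend to one.

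The upper bounds are usually derived for polynomial least squares, either in a moving window (Stone, 1982; Tsybakov, 2009; Paquier, Tsybakov, Portier and Kalan, 2026) or on the cells of a partition (Korostelev and Tsybakov, 1993; Cattaneo and Farrell, 2013; DeVore et al., 2025). For an irregular design, the inverses of the local Gram matrices must then be controlled simultaneously. A moving window also calls for a maximal inequality or a discretization when $q=\infty$.

Least squares can be avoided. Take $d=1$, let $\theta'$ be Lipschitz, and cut the axis into intervals of length $\delta$. In each interval, find the centroid of the points $(X_i,Y_i)$ lying over the left third and the centroid of those lying over the right third, and draw the line through the two. However the $X_i$ are placed within the thirds, the abscissas of the centroids differ by at least $\delta/3$. So the error on the whole interval is at most a constant times $\delta^2+|\bar\xi_1|+|\bar\xi_2|$, where $\bar\xi_1,\bar\xi_2$ are the two sample means of the noise. Section 3 does the same for every dimension and smoothness.

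The general model is as follows. Let $J$ be an open interval and $\phi$ a measure on $\mathbb R$. For $x\in\mathbb R^d$ and $t\in J$, let $h(y\mid x,t)\phi(dy)$ be a probability distribution with mean $t$. The design $(X_1,\dots,X_n)$ may be fixed or random, and its law may depend on $n$ but not on $\theta$. Given the design, the $Y_i$ are independent with densities $h(\cdot\mid X_i,\theta(X_i))$.

Let $C\subset U\subset\mathbb R^d$, where $U$ is open and $C$ is compact with nonempty interior. For a multi-index $\alpha$, write $D^\alpha$ for the corresponding partial derivative and $[\alpha]$ for its order. Fix an integer $k\ge0$ and numbers $0<\beta\le1$ and $K_2>0$, and put $p=k+\beta$. The class $\Theta$ consists of the $C^k$ functions $\theta:\mathbb R^d\to J$ with

$$|D^\alpha\theta(x)-D^\alpha\theta(x')|\le K_2|x-x'|^\beta,\qquad x,x'\in U,\quad[\alpha]=k.\tag{1.1}$$

The function to be estimated is $T(\theta)=Q\theta$, where $Q=\sum_{[\alpha]\le m}a_\alpha D^\alpha$ has constant coefficients, $m\le k$, and $a_\alpha\ne0$ for some $\alpha$ of order $m$.

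An estimator $\hat T_n(x)$ is a jointly measurable function of $x$ and the data. Write $\|g\|_q=(\int_C|g|^q\,dx)^{1/q}$ for $0<q<\infty$ and $\|g\|_\infty=\sup_C|g|$. A sequence $\{b_n\}$ is a *lower rate of convergence* if, for some $c>0$,

$$\inf_{\hat T_n}\sup_\Theta P_\theta(\|\hat T_n-T(\theta)\|_q\ge cb_n)\to1.$$

It is *achievable* if, for some estimators $\hat T_n$ and some $c>0$,

$$\sup_\Theta P_\theta(\|\hat T_n-T(\theta)\|_q\ge cb_n)\to0.$$

It is *optimal* if it has both properties.

Stone's hypotheses are the following three. In the first, primes denote derivatives in $t$.

**CONDITION 1.** *For $x\in U$, the density $h$ is positive and twice differentiable in $t\in J$, and $\int h'\,d\phi=\int h''\,d\phi=0$. With $\ell=\log h$, there are constants $\varepsilon_0,K_1>0$ and a function $W$ such that*

$$|\ell''(y\mid x,t+\varepsilon)|\le W(y\mid x,t),\qquad\int W(y\mid x,t)h(y\mid x,t)\,\phi(dy)\le K_1$$

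*whenever $x\in U$, $t\in J$, $t+\varepsilon\in J$ and $|\varepsilon|\le\varepsilon_0$.*

**CONDITION 2.** *There is an $s>0$ with*

$$\sup_{x\in U,\ t\in J}\int e^{s|y-t|}h(y\mid x,t)\,\phi(dy)<\infty.$$

**CONDITION 3.** *Given $0<\lambda<1/d$ and $c>0$, one can find $c'>0$ such that, with probability tending to one, every closed ball of radius $cn^{-\lambda}$ centered in $U$ contains $X_i$ for at least $c'n^{1-\lambda d}$ indices $i$.*

**THEOREM 1** (Stone, 1982). *Assume Conditions 1–3 and put $r=(p-m)/(2p+d)$. Then the rate $\{n^{-r}\}$ is optimal for $0<q<\infty$, and the rate $\{(n^{-1}\log n)^r\}$ is optimal for $q=\infty$.*

Section 2 proves the lower bounds from Condition 1 alone. The bump functions, the decoding by majority and the use of Markov's inequality with base 2 are taken from Stone (1982). His posterior analysis, his selection of lightly sampled cells, his two successive concentration steps and his identification of a Bayes rule are replaced by Lemma 1, which needs no packing either. That lemma is an exponential form, for product experiments, of the lemma of Assouad (1983). Its proof includes a variant of the inequality of Bretagnolle and Huber (1979). A related factorization over cells was used for the supremum norm by Korostelev (1993).

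Section 3 proves achievability from Conditions 2 and 3. The use of a partition follows the work cited above. The fit in each cell is the classical method of averages (Nair and Shrivastava, 1942; Dahlquist, Sjöberg and Svensson, 1968). As with Stone's weights, averaging within small cubes removes the need for an upper bound on the design density. Lemma 2 expresses the known stability of polynomial interpolation when nodes are perturbed or replaced by local averages; see, for example, Bruni Bruno et al. (2025). Because it is deterministic, the design enters only through counts, and the noise only through unweighted sample means. No Gram matrix, covariance calculation or discretization of the supremum is needed. Nor is any bound on the derivatives of $\theta$ beyond (1.1), which matters because $\Theta$ contains every polynomial of degree at most $k$ when $J=\mathbb R$.

The contribution lies in these two reductions. None of the results just cited is assumed in the proof.

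Both sections use the same scaling. Let $L$ be either 1 or a positive multiple of $\log n$. Put $\gamma=1/(2p+d)$ and $\delta=(L/n)^\gamma$, so that $\gamma d<1$, $\delta\to0$ and

$$n\delta^{2p+d}=L,\qquad\delta^{p-m}=(L/n)^r.\tag{1.2}$$

Let $I=[0,1)^d$. The *cells* are the cubes $C_v=\delta(v+I)$, $v\in\mathbb Z^d$. For small $\delta$, every cell meeting $C$ lies in $U$. Also, the number of cells contained in $C$ and the number meeting $C$ both lie between fixed positive multiples of $\delta^{-d}$. By the chain rule,

$$Q\{g(x/\delta-v)\}=\delta^{-m}(Q_\delta g)(x/\delta-v),\qquad Q_\delta=\sum_{[\alpha]\le m}a_\alpha\delta^{m-[\alpha]}D^\alpha,\tag{1.3}$$

and the coefficients of $Q_\delta$ are bounded for $\delta\le1$.

Throughout, $n$ is taken sufficiently large. Neither the threshold for $n$ nor any constant depends on $\theta$, the cell, the realized design or the estimator. Constants do not depend on $n$, and an unnumbered $K$ may change from one occurrence to the next.

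## 2. Lower rates of convergence

The first lemma says that any attempt to recover many bits from independent, weakly informative experiments is likely to make many mistakes.

**LEMMA 1.** *Let $V$ have $M\ge1$ elements. Under a probability $P_0$, let $R_v$, $v\in V$, be independent positive random variables with mean one, and suppose that $\sum_vE_0\log R_v\ge-\kappa M$. For $\tau\in\{0,1\}^V$ define $dP_\tau=\prod_vR_v^{\tau_v}\,dP_0$. Let $\hat\tau$ be any random element of $\{0,1\}^V$, and put $H_\tau=\#\{v:\hat\tau_v\ne\tau_v\}$. Then*

$$2^{-M}\sum_\tau P_\tau(H_\tau\le A)\le(2/e)^A,\qquad\text{where }A=\tfrac14Me^{-\kappa-1}.$$

**PROOF.** At every sample point,

$$2^{-M}\sum_\tau2^{-H_\tau}\prod_vR_v^{\tau_v}=\prod_v\frac{2^{-\hat\tau_v}+2^{\hat\tau_v-1}R_v}{2}\le\prod_v\left\{\frac{1+R_v}{2}-\frac{\min(1,R_v)}{4}\right\}.$$

The factors on the right do not involve $\hat\tau$ and are independent under $P_0$. Writing $\omega_v=E_0\min(1,R_v)$ and taking expectations gives

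$$2^{-M}\sum_\tau E_\tau2^{-H_\tau}\le\prod_v(1-\omega_v/4)\le\exp\Big(-\tfrac14\sum_v\omega_v\Big).$$

Since $\min(1,R)\ge Re^{-R}=\exp(\log R-R)$, Jensen's inequality yields

$$\frac1M\sum_v\omega_v\ge\exp\Big\{\frac1M\sum_vE_0(\log R_v-R_v)\Big\}\ge e^{-\kappa-1}.$$

Thus the average of $E_\tau2^{-H_\tau}$ is at most $e^{-A}$. Finally, $P_\tau(H_\tau\le A)\le2^AE_\tau2^{-H_\tau}$ by Markov's inequality. ∎

To construct the alternatives, choose $\alpha^*$ of order $m$ with $a_{\alpha^*}\ne0$, and let $u_0$ be the center of $I$. Let $\psi$ be a $C^\infty$ function, compactly supported in the interior of $I$, that equals a positive multiple of $(u-u_0)^{\alpha^*}$ near $u_0$. Multiply it by a small positive constant so that $\psi$ and its derivatives of order at most $k+1$ are bounded by $\min\{1,K_2/(2d)\}$. The number $Q_\delta\psi(u_0)$ is nonzero and independent of $\delta$, and the gradient of $Q_\delta\psi$ is bounded uniformly in $\delta\le1$. Hence there are a ball $B\subset I$ and an $\eta>0$ such that

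$$|Q_\delta\psi|\ge2\eta\quad\text{on }B,\qquad0<\delta\le1.\tag{2.1}$$

Let $V$ index the cells contained in $C$, and let $M=\#V$. Fix $t_0\in J$, and for $\tau\in\{0,1\}^V$ put

$$G_\tau(u)=\sum_{v\in V}\tau_v\psi(u-v),\qquad\theta_\tau(x)=t_0+\delta^pG_\tau(x/\delta).$$

The summands have disjoint supports, so for $[\alpha]=k$,

$$|D^\alpha G_\tau(u)-D^\alpha G_\tau(u')|\le K_2\min(1,|u-u'|)\le K_2|u-u'|^\beta.$$

As $p=k+\beta$, it follows that $\theta_\tau$ satisfies (1.1). Also $|\theta_\tau-t_0|\le\delta^p$, so $\theta_\tau\in\Theta$ for large $n$.

Condition on the design, and let $P_\tau$ be the law of the responses under $\theta_\tau$. Then $dP_\tau=\prod_vR_v^{\tau_v}\,dP_0$, where

$$R_v=\prod_{i:\,X_i\in C_v}\frac{h(Y_i\mid X_i,\ t_0+\delta^p\psi(X_i/\delta-v))}{h(Y_i\mid X_i,t_0)}.$$

Under $P_0$ these variables are positive and independent, with mean one. For $x\in U$ and $|\varepsilon|\le\delta^p$, Taylor's theorem and Condition 1 give

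$$\ell(y\mid x,t_0+\varepsilon)-\ell(y\mid x,t_0)\ge\varepsilon\ell'(y\mid x,t_0)-\tfrac12\delta^{2p}W(y\mid x,t_0).$$

Since $\int\ell'h\,d\phi=\int h'\,d\phi=0$, each observation contributes at least $-K_1\delta^{2p}/2$ to $\sum_vE_0\log R_v$. By (1.2), therefore,

$$\sum_vE_0\log R_v\ge-\tfrac12K_1n\delta^{2p}=-\tfrac12K_1L\delta^{-d}\ge-K_3LM,$$

where $K_3>0$ depends only on $K_1$ and $C$. So for every design, Lemma 1 applies with

$$A=\tfrac14Me^{-K_3L-1}\ge c_0\delta^{-d}e^{-K_3L}=c_0(n/L)^{\gamma d}e^{-K_3L},\tag{2.2}$$

where $c_0>0$ is a constant.

Now let $\hat T_n$ be any estimator. On the ball $\delta(v+B)$, the function $T(\theta_\tau)$ is one of two functions $T_{v0},T_{v1}$, according to the value of $\tau_v$. By (1.3) and (2.1), these differ by at least $2\eta\delta^{p-m}$ throughout the ball. Put $\hat\tau_v=1$ if $|\hat T_n-T_{v1}|\le|\hat T_n-T_{v0}|$ on at least half of the ball by volume, and $\hat\tau_v=0$ otherwise.

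If $\hat\tau_v\ne\tau_v$, then $|\hat T_n-T(\theta_\tau)|\ge\eta\delta^{p-m}$ on at least half of that ball. If $H_\tau>A$, the same inequality thus holds on a subset of $C$ of volume at least

$$\tfrac12A\delta^d\operatorname{vol}(B)\ge c_1e^{-K_3L},\qquad c_1=\tfrac12c_0\operatorname{vol}(B).$$

Apply Lemma 1, integrate over the design, and bound the average over $\tau$ by the supremum over $\Theta$. With the convention $1/\infty=0$, the result is that for every estimator and every $0<q\le\infty$,

$$\sup_\Theta P_\theta\Big\{\|\hat T_n-T(\theta)\|_q\ge\eta\,(c_1e^{-K_3L})^{1/q}(L/n)^r\Big\}\ge1-(2/e)^A.\tag{2.3}$$

For $q=\infty$ take $L=(\gamma d/(2K_3))\log n$, and for $0<q<\infty$ take $L=1$. In either case $A\to\infty$ by (2.2). Hence (2.3) shows that $\{(n^{-1}\log n)^r\}$ and $\{n^{-r}\}$, respectively, are lower rates of convergence.

## 3. Achievability

Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $k$, and let $S$ be its dimension. Put $\|g\|_*=\max_{[\alpha]\le k}\sup_I|D^\alpha g|$.

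**LEMMA 2.** *There are open cubes $B_1,\dots,B_S\subset I$ of a common side $\rho$, and a constant $K_4$, all depending only on $d$ and $k$, such that for arbitrary probability measures $\mu_j$ on $B_j$,*

$$\|\pi\|_*\le2K_4\max_j\Big|\int\pi\,d\mu_j\Big|,\qquad\pi\in\mathcal P.$$

*In particular, exactly one $\pi\in\mathcal P$ has any prescribed values of these $S$ integrals.*

**PROOF.** A polynomial that vanishes on the interior of $I$ is zero, so the evaluations at interior points span the dual of $\mathcal P$. Choose interior points $z_1,\dots,z_S$ whose evaluations form a basis. All norms on $\mathcal P$ are equivalent, so $\|\pi\|_*\le K_4\max_j|\pi(z_j)|$ for some $K_4$.

Let $B_j$ have center $z_j$ and side $\rho\le1/(2dK_4)$, with $\rho$ small enough that each $B_j\subset I$. On $B_j$ we have $|\pi-\pi(z_j)|\le d\rho\|\pi\|_*$. Therefore

$$\|\pi\|_*\le K_4\max_j\Big|\int\pi\,d\mu_j\Big|+\tfrac12\|\pi\|_*,$$

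which is the stated inequality. It shows that the linear map $\pi\mapsto(\int\pi\,d\mu_j)_j$ from $\mathcal P$ to $\mathbb R^S$ is injective, and hence bijective. ∎

Take $L=1$ if $q<\infty$ and $L=\log n$ if $q=\infty$. Let $V$ now index the cells that meet $C$, and let $M=\#V$. For $v\in V$ and $1\le j\le S$, the *group* $(v,j)$ consists of the indices $i$ with $X_i\in\delta(v+B_j)$. Let $N_{vj}$ be its size.

The cube $\delta(v+B_j)$ lies in $U$ and has side $\rho L^\gamma n^{-\gamma}$. It therefore contains $\lfloor L^\gamma\rfloor^d\ge2^{-d}L^{\gamma d}$ disjoint closed balls of radius $\rho n^{-\gamma}/3$. By Condition 3 with $\lambda=\gamma$ and $c=\rho/3$, there is a $c_2>0$ such that the event $\Omega_n$ defined by

$$N_{vj}\ge c_2L^{\gamma d}n^{1-\gamma d}=c_2L\delta^{-2p}\qquad\text{for all }v,j\tag{3.1}$$

has probability tending to one. This event depends only on the design.

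The estimator is defined as follows. If some group is empty, put $\hat T_n=0$. Otherwise let $\bar Y_{vj}$ be the mean response in group $(v,j)$, and let $\mu_{vj}$ be the empirical distribution of the points $X_i/\delta-v$ of that group, a probability measure on $B_j$. By Lemma 2 there is a unique $\hat\pi_v\in\mathcal P$ with

$$\int\hat\pi_v\,d\mu_{vj}=\bar Y_{vj},\qquad1\le j\le S.$$

Put

$$\hat T_n(x)=\delta^{-m}(Q_\delta\hat\pi_v)(x/\delta-v),\qquad x\in C_v.$$

Fix $\theta\in\Theta$ and a design in $\Omega_n$. Until the last paragraph, probabilities and expectations are conditional on this design. Let $\xi_i=Y_i-\theta(X_i)$, let $\bar\xi_{vj}$ be the mean of the $\xi_i$ in group $(v,j)$, and put

$$Z_v=1+\delta^{-p}\max_j|\bar\xi_{vj}|.$$

The $Z_v$ are independent, since the cells are disjoint. Both rates will follow from the two bounds

$$\sup_{C_v}|\hat T_n-T(\theta)|\le K_5(L/n)^rZ_v,\tag{3.2}$$

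$$E\,e^{LZ_v}\le e^{K_6L}.\tag{3.3}$$

To prove (3.2), let $f_v(u)=\theta(\delta(v+u))$, and let $\pi_v\in\mathcal P$ be the Taylor polynomial of $f_v$ of degree $k$ at the origin. By (1.1), the derivatives of $f_v-\pi_v$ of order $k$ are bounded on $I$ by $K\delta^p$. Those of lower order vanish at the origin, so integration along segments gives $\|f_v-\pi_v\|_*\le K\delta^p$. By the definition of $\hat\pi_v$,

$$\int(\hat\pi_v-\pi_v)\,d\mu_{vj}=\int(f_v-\pi_v)\,d\mu_{vj}+\bar\xi_{vj}.$$

Lemma 2 now gives $\|\hat\pi_v-\pi_v\|_*\le K\delta^pZ_v$, and so $\|\hat\pi_v-f_v\|_*\le K\delta^pZ_v$. By (1.3), the error at $x\in C_v$ is $\delta^{-m}Q_\delta(\hat\pi_v-f_v)$ evaluated at $x/\delta-v$. In view of (1.2), this proves (3.2).

To prove (3.3), begin as in the usual proof of Bernstein's inequality. For $X_i\in U$ and $|w|\le s$, the exponential series, the equation $E\xi_i=0$ and Condition 2 give

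$$Ee^{w\xi_i}\le1+(w/s)^2Ee^{s|\xi_i|}\le e^{Kw^2}.$$

Take $w=\pm L\delta^{-p}/N_{vj}$. This is allowed, since $|w|\le\delta^p/c_2\le s$ by (3.1). Multiplying over the group and using (3.1) again,

$$E\exp(\pm L\delta^{-p}\bar\xi_{vj})\le\exp(KL^2\delta^{-2p}/N_{vj})\le e^{KL/c_2}.$$

Summing over the two signs and the $S$ groups gives $Ee^{LZ_v}\le2Se^{L+KL/c_2}$. Since $L\ge1$, this proves (3.3).

Let $0<q<\infty$, so that $L=1$. By (3.3), $EZ_v^{2q}\le K_7^2$ for some constant $K_7$ depending on $q$. The independent variables $Z_v^q$ then have means at most $K_7$ and variances at most $K_7^2$. By Chebyshev's inequality, $\sum_vZ_v^q<2K_7M$ with probability at least $1-1/M$. In that case (3.2) gives

$$\|\hat T_n-T(\theta)\|_q\le K_5n^{-r}\Big(\delta^d\sum_vZ_v^q\Big)^{1/q}<K_5(2K_7M\delta^d)^{1/q}n^{-r}\le Kn^{-r}.$$

Let $q=\infty$, so that $L=\log n$. By (3.3) and Markov's inequality, $P(Z_v\ge K_6+1)\le e^{-L}=1/n$ for each $v$. Hence, with probability at least $1-M/n$, (3.2) gives

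$$\|\hat T_n-T(\theta)\|_\infty<K_5(K_6+1)(n^{-1}\log n)^r.$$

Now remove the conditioning. For every $\theta\in\Theta$, the probability that the relevant bound fails is at most $P(\Omega_n^c)+1/M+M/n$. This quantity does not depend on $\theta$. It tends to zero, because $P(\Omega_n)\to1$ and $M$ is of exact order $(n/L)^{\gamma d}$ with $0<\gamma d<1$. Both rates are therefore achievable, and Theorem 1 is proved. ∎
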